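\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}

\begin{document}
\begin{frontmatter}

\title{A Short Convergence Proof for Triple-Inertial Alternating Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The triple-inertial alternating minimization (TIAM) method of Yan, Xu, Wang and Peng trains a neural network block by block, with three extrapolations and a descent safeguard. Its authors state that limit points are stationary in the weights, and that the objective converges linearly under local strong convexity. Their argument bounds a subgradient for each type of block and each outcome of the safeguard, and then applies the Kurdyka--\L ojasiewicz (KL) inequality. We derive both conclusions from one comparison of function values, with no subgradient bound and no KL inequality, for all values of the three inertial coefficients. One correction is unavoidable. The original proof uses a decrease constant that is uniform in the iteration, and the printed safeguard does not supply one. We show by example that both conclusions are false for the printed safeguard. We prove them when the safeguard has an arbitrarily small positive margin, which covers every run having such a constant.
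\end{abstract}

\end{frontmatter}

\section{Introduction}

Alternating minimization (AM) trains a network without backpropagation. The outputs of the layers become variables, and the objective is reduced in one block of variables at a time. Inertia can speed this up, but it can also raise the objective. The mDLAM method \cite{mdlam} and its triple-inertial extension TIAM \cite{tiam} therefore test each inertial step, and replace it by a plain step if the test fails.

Two convergence theorems are stated for TIAM \cite[Theorems 1 and 2]{tiam}. The first gives stationarity with respect to the weights. The second gives a contraction of the objective gap over every two iterations. Their proofs present two difficulties. (1) They are long, because subgradients are estimated separately for five types of blocks, each with an accepted and a rejected case. (2) They have a gap. A strict decrease of the objective yields a decrease constant that depends on the iteration, and this constant is then used as if it did not.

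This paper addresses both difficulties.
\begin{itemize}
\item \textbf{One Inequality for Both Theorems:} We show that an iterate $u^{k+1}$ satisfies
\[
F(u^{k+1})\le F(v)+C\big(\|v-u^{k+1}\|^2+\|u^{k+1}-u^k\|^2+\|u^k-u^{k-1}\|^2\big)
\]
for nearby test points $v$. The proof treats all blocks and both outcomes of the safeguard at once. Stationarity follows by taking a limit, and the linear rate by placing $v$ between the iterate and the limit point.
\item \textbf{A Necessary Correction:} The theorems cannot be proved exactly as printed. Both fail for a strongly convex objective in four variables. We prove them with a margin $\sigma>0$ in the safeguard. For the printed safeguard, $\sigma=0$, we obtain stationarity and an R-linear rate when the inertial coefficients satisfy $p_1=p_2$ and $p_3=0$.
\end{itemize}

Section \ref{sec:related} reviews earlier analyses, and Section \ref{sec:model} describes the model and the method. The results are stated in Section \ref{sec:conv} and proved in the Appendix. Section \ref{sec:examples} contains the counterexamples, which the convergence proof does not use, and Section \ref{sec:end} sums up.

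\section{Related Work}
\label{sec:related}

\subsection{Analyses Based on Subgradient Bounds}
The usual analysis of nonconvex block methods combines sufficient decrease, a subgradient bound and the KL property. See Xu and Yin \cite{xuyin}, Bolte et al.~\cite{palm}, and Pock and Sabach \cite{ipalm}. Wang et al.~\cite{mdlam} and Yan et al.~\cite{tiam} follow this scheme. Xu et al.~\cite{xbx} derive rates for AM training methods from an abstract $j$-step condition, but verifying that condition still takes a subgradient bound. Recently, Yang \cite{yang} applied the same three steps to a block method with two extrapolation points and a safeguard with a quadratic margin. Such margins are well known; see also Li and Lin \cite{lilin}.

\subsection{Analyses Based on Function Values}
Comparing a proximal step with a test point on the segment toward a minimizer is Nesterov's argument for the composite gradient method \cite{nesterov}. Mairal \cite{mairal} extended it to general surrogate functions. Viewing a cyclic sweep as one perturbed gradient step goes back to Luo and Tseng \cite{luotseng}. Our proof combines these two ideas, and absorbs all three extrapolations into the perturbation. For the printed safeguard we also use the proximal gradient inequality of Beck and Teboulle \cite{fista}, applied blockwise as in \cite{xuyin}. Our counterexamples are in the spirit of the known cycles of the heavy-ball method \cite{lrp,gtd}. Here the orbit must also pass the backtracking and descent tests.

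\section{Model and Algorithm}
\label{sec:model}

Table \ref{tab:notation} collects the notation. All norms are Euclidean or Frobenius norms unless marked otherwise.

\begin{table}[ht]\centering
\caption{Notation.}\label{tab:notation}
\begin{tabular}{ll}
\toprule
$u=(\bW,\bb,\bz,\ba)$ & All variables, split into blocks $u_1,\dots,u_m$.\\
$u^k$ & The iterate after $k$ sweeps.\\
$c[v]$ & The point $c$ with the block being updated replaced by $v$.\\
$D_k$ & $\|u^{k+1}-u^k\|^2+\|u^k-u^{k-1}\|^2$.\\
$F^*$, $E_k$ & The limit of $F(u^k)$, and the gap $F(u^k)-F^*$.\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Problem Formulation}
Let $a_0=x$ be the input matrix, with one column per sample, and let $\rho,\epsilon>0$. The problem in \cite{tiam} is
\begin{equation}\label{eq:problem}
\begin{aligned}
&\min\ F(u)=R(z_L;y)+\sum_{l=1}^L\Omega_l(W_l)+\sum_{l=1}^L\frac\rho2\|z_l-W_la_{l-1}-b_l\|^2\\
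&\text{s.t.}\quad |a_l-h_l(z_l)|\le\epsilon\ \text{ entrywise}\quad(l=1,\dots,L-1).
\end{aligned}
\end{equation}
The bias $b_l$ is added to every column. The functions $R$ and $\Omega_l$ are finite and convex. The activations $h_l$ are continuous and quasilinear. Thus the feasible set is closed, and each constraint is convex in $z_l$ and in $a_l$ separately. A point is \emph{strictly feasible} if all the inequalities are strict.

We order the blocks as $W_1,b_1,z_1,a_1,\dots,W_L,b_L,z_L$ and write
\[
F(u)=f(u)+\sum_{i=1}^m g_i(u_i).
\]
Here $f$ is the sum of the penalty terms. It is a polynomial, and a convex quadratic in each block. Block $i$ occurs in exactly one penalty term, which we call $\phi_i$. Each $g_i$ is $R$, some $\Omega_l$, or zero, although our proofs allow any finite convex functions $g_i$.

\subsection{The Triple-Inertial Update}
Fix $p_1,p_2,p_3\in[0,1)$, a feasible point $u^0$, and a point $u^{-1}$. When block $i$ is to be updated, the current point is $c=(u_1^{k+1},\dots,u_{i-1}^{k+1},u_i^k,\dots,u_m^k)$. Every update in \cite[Section 3.3]{tiam} has the form
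\begin{equation}\label{eq:step}
v^+=\arg\min_{v\in S}\ g_i(v)+\langle\nabla_if(r),v-s\rangle+\frac\theta2\|v-s\|^2 .
\end{equation}
The \emph{plain step} takes $s=u_i^k$ and $r=c$. The \emph{inertial step} takes
\begin{align*}
s&=u_i^k+p_1(u_i^k-u_i^{k-1}),\\
r&=\big(\bar u_1^{k+1},\dots,\bar u_{i-1}^{k+1},\ u_i^k+p_2(u_i^k-u_i^{k-1}),\ \bar u_{i+1}^k,\dots,\bar u_m^k\big),
\qquad \bar u_j^{n}=u_j^n+p_3(u_j^n-u_j^{n-1}).
\end{align*}
For $W_l$, $b_l$ and $z_L$, the set $S$ is the whole space. For $z_l$ with $l<L$, it is given by the $l$-th constraint with $a_l$ taken from $c$. For $a_l$, it is given by the same constraint with $z_l$ taken from $r$.

The $z$-blocks use $\theta=\rho$. The other blocks increase $\theta$ by backtracking until
\begin{equation}\label{eq:back}
\phi_i(c[v^+])\le\phi_i(r[s])+\langle\nabla_if(r),v^+-s\rangle+\frac\theta2\|v^+-s\|^2 .
\end{equation}
Whenever $r=c[s]$, as in a plain step, we may replace $\phi_i$ by $f$ in \eqref{eq:back}, and the $z$-blocks satisfy \eqref{eq:back} with equality.

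\subsection{The Safeguard}
Fix a margin $\sigma\ge0$. The inertial step is computed first. It is accepted if $c[v^+]$ is feasible and
\begin{equation}\label{eq:guard}
F(c[v^+])<F(c)-\sigma\|v^+-u_i^k\|^2 .
\end{equation}
Otherwise the plain step is executed. The result is $u_i^{k+1}$. Every current point is then feasible, as the analysis in \cite{tiam} also requires.

\begin{remark}
The test printed in \cite{tiam} is \eqref{eq:guard} with $\sigma=0$. The proofs there need the constants of \cite[Lemma 1]{tiam} to have a positive lower bound $C_5$ independent of $k$. A run with this property is also a run with any margin $\sigma<C_5$, because the same steps are accepted. So the case $\sigma>0$ includes every run to which the original argument applies. For the same reason, any finite run of the printed method is reproduced exactly by all sufficiently small $\sigma>0$.
\end{remark}

\section{Convergence Analysis}
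\label{sec:conv}

The following assumption is in force throughout.

\begin{assumption}\label{ass}
The parameters $\theta$ of the executed steps lie in a fixed interval $[\theta_{\min},\theta_{\max}]\subset(0,\infty)$.
\end{assumption}

The same bounds are used in \cite{tiam}, whose constants $C_1$, $C_5$ and $C_7$ are built from maxima and minima of these parameters. They are easy to enforce on a bounded run. Start each search from a fixed value, and reject an inertial step if its search passes a fixed cap. A plain step needs no cap, since \eqref{eq:back} holds once $\theta\ge\|\nabla^2f(c)\|$.

\subsection{Convergence Properties}

\begin{lemma}[Decrease]\label{lem:dec}
Let $\kappa=\min(\sigma,\theta_{\min}/2)$. Every block update satisfies $F(c)-F(c[u_i^{k+1}])\ge\kappa\|u_i^{k+1}-u_i^k\|^2$. Hence
\begin{equation}\label{eq:dec}
\kappa D_k\le F(u^{k-1})-F(u^{k+1})\qquad(k\ge1).
\end{equation}
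\end{lemma}

In particular, if the iterates have a limit point $u^*$, then $F(u^k)$ decreases to $F^*=F(u^*)$. If also $\sigma>0$, then $D_k\to0$. The next lemma replaces all the subgradient estimates.

\begin{lemma}[Comparison]\label{lem:cmp}
Suppose that $D_k\to0$. Let $B$ be a sufficiently small closed ball centered at a limit point $u^*$. There is $C>0$ such that, for all large $k$ with $u^{k+1}\in B$,
\begin{equation}\label{eq:cmp}
F(u^{k+1})\le F(v)+C\big(\|v-u^{k+1}\|^2+D_k\big)
\end{equation}
for every $v\in B$ that differs from $u^{k+1}$ only in $\bW$. If $u^*$ is strictly feasible, then \eqref{eq:cmp} holds for every $v\in B$.
\end{lemma}

\subsection{Convergence of the Algorithm}

\begin{theorem}[Stationarity]\label{thm:stat}
Let $\sigma,\rho,\epsilon>0$ and $p_1,p_2,p_3\in[0,1)$ be arbitrary. Every limit point $u^*$ of the iterates satisfies $0\in\partial_{\bW}F(u^*)$. If $F$ is coercive on the feasible set, the iterates are bounded, so limit points exist.
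\end{theorem}

This is the conclusion of \cite[Theorem 1]{tiam}. As in the proof given there, convergence to a stationary point refers to limit points.

\begin{theorem}[Linear Rate]\label{thm:rate}
In the setting of Theorem \ref{thm:stat}, let $u^*$ be a strictly feasible limit point near which $F$ is strongly convex. Then $u^k\to u^*$, and there are $q\in(0,1)$ and $k_1$ such that
\[
F(u^{k+1})-F^*\le q\,\big(F(u^{k-1})-F^*\big)\qquad(k>k_1).
\]
\end{theorem}

This is the contraction of \cite[Theorem 2]{tiam}, which is asserted there for some $\epsilon>0$ and argued with the unconstrained updates of $z_l$ and $a_l$. The next remark shows that requiring strict feasibility loses nothing.

\begin{remark}
For problem \eqref{eq:problem} itself, coercivity and local strong convexity each force $L=1$. Indeed, let $L\ge2$. Take $\bW=0$, let every column of $z_l$ equal $b_l$, and put $a_l=h_l(z_l)$. This point is feasible, and its value does not depend on $b_1$, so $F$ is not coercive. Moreover, $F$ is unchanged when the same number is added to all entries of $z_1$ and $b_1$, so $F$ is nowhere strongly convex. Under the hypotheses of \cite{tiam} there are thus no constraints, and Theorem \ref{thm:rate} applies for every $\epsilon$.

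Our proofs make no use of this degeneracy. Theorem \ref{thm:stat} applies to every limit point at any depth. Theorem \ref{thm:rate} has content at any depth once further regularizers $g_i$ are allowed. If they make $F$ coercive on the whole space, then $\{F\le F(u^0)\}$ is compact and independent of $\epsilon$. All limit points are then strictly feasible for every sufficiently large $\epsilon$.
\end{remark}

With a single extrapolation, the margin can be dropped.

\begin{theorem}[The Printed Safeguard]\label{thm:zero}
Let $\sigma=0$, $p_3=0$ and $p_1=p_2\in[0,1)$. Then the conclusions of Theorem \ref{thm:stat} hold. If $u^*$ is as in Theorem \ref{thm:rate}, then $u^k\to u^*$ and $F(u^k)-F^*=O(q^k)$ for some $q\in(0,1)$.
\end{theorem}

\section{Counterexamples}
\label{sec:examples}

In all three examples $L=1$, the objective is convex and coercive, and Assumption \ref{ass} holds.

\subsection{Both Theorems Fail Without a Margin}
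Take two samples $x=(1,-1)$, a scalar weight $w$, a scalar bias $b$, and $z\in\mathbb R^2$. Let
\[
\rho=4,\qquad\Omega(w)=\tfrac12w^2+(|w|-1)_+^3,\qquad R(z)=12\|z\|_1+\tfrac12\|z\|^2 .
\]
Then $F$ is strongly convex. Let $\sigma=0$, $p_1=3/4$ and $p_2=p_3=0$, and backtrack by doubling from $\theta=2$. Start at rest, $u^{-1}=u^0$, from $w^0=9/8$, $b^0=0$ and $z^0=\zeta x$, where $\zeta=-469/384$.

The first $w$-step sees the penalty $4(w-\zeta)^2$. Backtracking stops at $\theta=8$ and returns the exact block minimizer $w^1=-13/12$. The bias stays at $0$ as long as $z$ is a multiple of $x$, since its gradient vanishes. Each $z$-step applies the proximal map of $R/4$ to $w^{k+1}x+p(z^k-z^{k-1})$, with $p\in\{0,3/4\}$. This map sends $[-3,3]^2$ to $0$. Hence $b^k=0$ and $z^k=0$ for $k\ge1$, as long as the weights stay in $[-9/8,9/8]$.

We claim that $w^k=(-1)^k(1+\gamma_k)$, where
\begin{equation}\label{eq:inv}
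0<\gamma_k<\gamma_{k-1}\le\tfrac32\gamma_k,\qquad\gamma_k\le\tfrac1{12}\qquad(k\ge1).
\end{equation}
This holds for $k=1$. Suppose it holds up to $k$. The penalty is now $4w^2$, and the inertial step with $\theta=2$ is the unique solution of $\Omega'(w)+2w=-\frac92w^k-\frac32w^{k-1}$. For $w=(-1)^{k+1}(1+\gamma_{k+1})$ with $\gamma_{k+1}>0$, this equation reads
\begin{equation}\label{eq:rec}
\gamma_{k+1}(1+\gamma_{k+1})=\tfrac12(3\gamma_k-\gamma_{k-1}).
\end{equation}
The right side lies in $[\frac34\gamma_k,\gamma_k)$. So there is a positive solution, and it satisfies $\frac9{13}\gamma_k\le\gamma_{k+1}<\gamma_k$. This gives \eqref{eq:inv} for $k+1$, provided that the step is accepted.

To check acceptance, put $d=w^k-w^{k-1}$ and $e=w-w^k-\frac34d$. Condition \eqref{eq:back} reads $e^2+2de\le0$. It holds because $d$ and $e$ have opposite signs and $|e|\le\frac74|d|$. Also $|w|<|w^k|$, so $F$ strictly decreases. The claim follows.

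By \eqref{eq:rec}, the decreasing sequence $\gamma_k$ tends to $0$. The limit points are therefore $(w,b,z)=(\pm1,0,0)$, where $\partial_wF=\pm9$. Neither is stationary.

The ratios $\lambda_k=\gamma_k/\gamma_{k-1}\in[\frac23,1)$ satisfy $2\lambda_{k+1}(1+\gamma_{k+1})=3-1/\lambda_k$. Their lower limit solves $2\lambda=3-1/\lambda$, whose roots are $\frac12$ and $1$. Hence $\lambda_k\to1$. Since $E_k=9\gamma_k+O(\gamma_k^2)$, we get $E_{k+1}/E_{k-1}\to1$, and the linear rate fails as well.

\subsection{A Single Sample}
Stationarity can also fail with one sample, and with $\theta$ equal to the block Lipschitz constant. Let $x=1$, $\rho=1$ and $W,b,z\in\mathbb C^2\cong\mathbb R^4$. Let $\Omega=R=(\|\cdot\|-K)_+^2$ with $K$ large. Put $\nu=e^{5\pi\mathrm i/7}$ and $p=1/|\nu-1|\approx0.555$. Take $\sigma=p_3=0$, $p_1=0.95$ and $p_2=p_1-p$, and start backtracking at $\theta=1$.

Let $e_j$ be the residual $W+b-z$ after $j$ block updates. While $\|W\|,\|z\|<K$, we have $F=\frac12\|e_j\|^2$, and inertial steps with $\theta=1$ give $e_{j+1}=p(e_{j-2}-e_{j-3})$. The polynomial $t^4-pt+p$ has the root $\nu$. Its roots have product $p$, so it also has a root $\lambda$ with $0<|\lambda|<1$. Choose $u^{-1}$ and $u^0$ so that passing from one to the other, block by block, gives the residuals $e_j=(\nu^j,\eta\lambda^j)$ for $-3\le j\le0$, with $\eta>0$ small. The recurrence extends this formula to all $j$.

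The steps of each block are geometric sequences with ratios $\nu^3\ne1$ and $\lambda^3$. So the iterates are bounded, and $K$ can be chosen as required. For consecutive steps $d,d^+$ of one block, \eqref{eq:back} reads $\langle d,d^+\rangle\le p_1\|d\|^2$. This holds for small $\eta$, because $\operatorname{Re}\nu^3=\cos(\pi/7)<0.95$. Finally, $\|e_j\|$ strictly decreases, so every step is accepted. Yet $\|\nabla_WF\|=\|e_j\|\to1$.

\subsection{Convexity Alone Gives No Linear Rate}
The first sentence of \cite[Theorem 2]{tiam} asserts a linear rate for every convex subanalytic $F$, although the proof treats only the locally strongly convex case. That assertion is false for every $\sigma$. Take scalar variables, $x=0$, $\Omega(w)=w^4$, $R(z)=z^2$ and $p_1=p_2=p_3=0$. Start at $(w,b,z)=(1,0,0)$, with $\theta=1$ for the weight. Then $w^{k+1}+4(w^{k+1})^3=w^k$, so $w^k\to0$ and $w^{k+1}/w^k\to1$. Thus $E_k=(w^k)^4$ decays sublinearly.

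\section{Conclusion}
\label{sec:end}
All the points used in a sweep of TIAM lie within $\sqrt{2D_k}$ of the new iterate. This observation gives the comparison inequality \eqref{eq:cmp}, and that inequality gives both stationarity and the linear rate. The inertial coefficients enter Theorems \ref{thm:stat} and \ref{thm:rate} in no other way, so they may also vary in $[0,1]$ with the block and the iteration. Strict descent alone does not suffice for either theorem, whereas any positive margin does.

\section*{Appendix}

\subsection*{A. Proofs of the Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:dec}]
For an accepted inertial step, use \eqref{eq:guard}. In a plain step, $s=u_i^k$ lies in the convex set $S$, and the objective in \eqref{eq:step} is $\theta$-strongly convex. Comparing its values at $v^+$ and $s$ gives
\[
g_i(v^+)+\langle\nabla_if(c),v^+-s\rangle+\theta\|v^+-s\|^2\le g_i(s).
\]
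Adding \eqref{eq:back} yields $F(c[v^+])+\frac\theta2\|v^+-s\|^2\le F(c)$. Summing over two sweeps gives \eqref{eq:dec}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cmp}]
Let $\delta$ be the radius of $B$, and let $3B$ be the concentric ball of radius $3\delta$. If $u^*$ is strictly feasible, take $\delta$ so small that all of $3B$ is feasible. Let $M$ be a Lipschitz constant of $\nabla f$ on $3B$. Write $u=u^{k+1}\in B$, $\eta=\sqrt{2D_k}$ and $\tau=\|v-u\|$, and take $k$ so large that $\eta\le\delta$.

Consider the step executed for block $i$. The center $s$, and each block of $c$ and $r$, has the form $u_j^{k+1}+p(u_j^{k+1}-u_j^k)$ or $u_j^k+p(u_j^k-u_j^{k-1})$ with $p\in[0,1]$. Therefore
\[
\|s-u_i\|,\ \|c-u\|,\ \|r-u\|\le\eta .
\]
Moreover, $v_i\in S$. In the first case of the lemma, either $v_i=u_i$ or $S$ is the whole space. In the second case, $c[v_i]$ and $r[v_i]$ lie in $3B$ and so are feasible. Since $u_i$ solves \eqref{eq:step},
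\[
g_i(u_i)-g_i(v_i)\le\langle\nabla_if(r),v_i-u_i\rangle+\frac\theta2\|v_i-s\|^2
\le\langle\nabla_if(u),v_i-u_i\rangle+M\eta\tau+\frac{\theta_{\max}}2(\tau+\eta)^2 .
\]
Sum over $i$ and use $\langle\nabla f(u),v-u\rangle\le f(v)-f(u)+\frac M2\tau^2$. This gives
\[
F(u)-F(v)\le m(M+\theta_{\max})(\tau^2+\eta^2),
\]
so \eqref{eq:cmp} holds with $C=2m(M+\theta_{\max})$.
\end{proof}

\subsection*{B. Proofs of the Theorems}

\begin{proof}[Proof of Theorem \ref{thm:stat}]
Let $u^*$ be a limit point. By Lemma \ref{lem:dec}, $D_k\to0$. Fix $\bW$ near $\bW^*$, and apply \eqref{eq:cmp} with $v=(\bW,\bb^{k+1},\bz^{k+1},\ba^{k+1})$ along a subsequence on which $u^{k+1}\to u^*$. In the limit,
\[
F(u^*)\le F(\bW,\bb^*,\bz^*,\ba^*)+C\|\bW-\bW^*\|^2 .
\]
By the definition of the Fr\'echet subdifferential, $0\in\partial_{\bW}F(u^*)$. The Fr\'echet, limiting and convex subdifferentials agree here, since $F$ is convex in $\bW$. Finally, the iterates are feasible and satisfy $F(u^k)\le F(u^0)$, so coercivity makes them bounded.
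\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Again $D_k\to0$. Choose $B$ in Lemma \ref{lem:cmp} so that $F$ is $\mu$-strongly convex on $B$. Put $t=\mu/(\mu+4C)$, so that $\frac\mu2t(1-t)=2Ct^2$. For $u^{k+1}\in B$, the point $v=(1-t)u^{k+1}+tu^*$ satisfies
\[
F(v)\le F(u^{k+1})-tE_{k+1}-2Ct^2\|u^{k+1}-u^*\|^2 .
\]
Inserting this in \eqref{eq:cmp} gives, for large $k$,
\begin{equation}\label{eq:key}
tE_{k+1}+Ct^2\|u^{k+1}-u^*\|^2\le CD_k .
\end{equation}
Since $E_{k+1}\ge0$, we get $\|u^{k+2}-u^*\|\le\sqrt{D_k}/t+\sqrt{D_{k+1}}$. So for large $k$, $u^{k+1}\in B$ implies $u^{k+2}\in B$. The iterates visit $B$ infinitely often, hence \eqref{eq:key} holds for all large $k$, and $u^k\to u^*$. By \eqref{eq:key} and \eqref{eq:dec}, $t\kappa E_{k+1}\le C(E_{k-1}-E_{k+1})$. This is the assertion with $q=C/(C+t\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zero}]
Write $p=p_1=p_2$. Every executed step now has $r=c[s]$, $u_i^k\in S$ and $\|u_i^k-s\|\le p\|u_i^k-u_i^{k-1}\|$, and satisfies \eqref{eq:back}. Compare the values of the $\theta$-strongly convex objective in \eqref{eq:step} at $u_i^{k+1}$ and $u_i^k$. Then use \eqref{eq:back} and the block convexity inequality $f(r)+\langle\nabla_if(r),u_i^k-s\rangle\le f(c)$. The result is
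\[
\frac\theta2\big(\|u_i^{k+1}-u_i^k\|^2-p^2\|u_i^k-u_i^{k-1}\|^2\big)\le F(c)-F(c[u_i^{k+1}]).
\]
The right side is nonnegative by Lemma \ref{lem:dec}, so we may replace $\theta$ by $\theta_{\min}$. Suppose that a limit point exists, and put
\[
V_k=\frac2{\theta_{\min}}E_k+\frac{1+p^2}2\|u^k-u^{k-1}\|^2\ge0 .
\]
Summing over the blocks gives $V_k-V_{k+1}\ge\frac{1-p^2}2D_k$. Hence $D_k\to0$. The proofs of Theorem \ref{thm:stat}, of \eqref{eq:key} and of $u^k\to u^*$ used the margin only through this fact, so they still apply. Finally, \eqref{eq:key} gives $V_{k+1}=O(D_k)=O(V_k-V_{k+1})$. Thus $V_k$, and with it $E_k$, decays geometrically.
\end{proof}

\begin{thebibliography}{99}

\bibitem{mdlam} J. Wang, H. Li, L. Zhao, Accelerated gradient-free neural network training by multi-convex alternating optimization, Neurocomputing 487 (2022) 130--143. arXiv:1811.04187.

\bibitem{tiam} C. Yan, J. Xu, Q. Wang, Z. Peng, A triple-inertial accelerated alternating optimization method for deep learning training, arXiv:2503.08489 (2025).

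\bibitem{xuyin} Y. Xu, W. Yin, A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion, SIAM J. Imaging Sci. 6 (2013) 1758--1789.

\bibitem{palm} J. Bolte, S. Sabach, M. Teboulle, Proximal alternating linearized minimization for nonconvex and nonsmooth problems, Math. Program. 146 (2014) 459--494.

\bibitem{ipalm} T. Pock, S. Sabach, Inertial proximal alternating linearized minimization (iPALM) for nonconvex and nonsmooth problems, SIAM J. Imaging Sci. 9 (2016) 1756--1787.

\bibitem{xbx} J. Xu, C. Bao, W. Xing, Convergence rates of training deep neural networks via alternating minimization methods, arXiv:2208.14318 (2022).

\bibitem{yang} W. Yang, An inertial block proximal linearized method with adaptive momentum for nonconvex and nonsmooth optimization, arXiv:2608.05502 (2026).

\bibitem{lilin} H. Li, Z. Lin, Accelerated proximal gradient methods for nonconvex programming, in: Advances in Neural Information Processing Systems 28, 2015.

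\bibitem{nesterov} Y. Nesterov, Gradient methods for minimizing composite functions, Math. Program. 140 (2013) 125--161.

\bibitem{mairal} J. Mairal, Optimization with first-order surrogate functions, in: International Conference on Machine Learning, 2013.

\bibitem{luotseng} Z.-Q. Luo, P. Tseng, Error bounds and convergence analysis of feasible descent methods: a general approach, Ann. Oper. Res. 46 (1993) 157--178.

\bibitem{fista} A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (2009) 183--202.

\bibitem{lrp} L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016) 57--95.

\bibitem{gtd} B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, Math. Program. (2025).

\end{thebibliography}
\end{document}
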